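# A Randomized Approximation Scheme with No Loss in Cost for Assignments and 0-1 Flows under a Fixed Number of Non-negative Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem (Π) of minimizing $w^Tx$ over the 0-1 flows of a directed graph subject to $k$ side constraints $L_i \le c_i^Tx \le U_i$ with $c_i \ge 0$. Perfect matchings of a bipartite graph are a special case. All data are written in binary, and $w$ may have either sign. For fixed $k$ and $\epsilon>0$, we give a randomized polynomial time algorithm that finds a flow of cost *at most the optimum* which meets every side constraint, from above and from below, within a factor $1\pm\epsilon$. It follows that a product of a fixed number of non-negative linear functions can be minimized or maximized over such flows within $1\pm\epsilon$, while one budget is obeyed exactly. The proof also bounds the number of strict local minima of a linear cost over these flows.

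## 1 Introduction

Let $G=(V,A)$ be a loopless directed graph, let $n=|V|+|A|$ and let $b\in\mathbb{Z}^V$. A *flow* is a vector $x\in\{0,1\}^A$ whose outflow minus inflow at each vertex $v$ is $b(v)$. Writing $w(x)$ for $w^Tx$, the problem Π is

$$\begin{aligned}\min\ & w(x)\\ & L_i\le c_i(x)\le U_i \qquad i=1,\dots,k\\ & x \text{ is a flow,}\end{aligned}$$

where $w\in\mathbb{Q}^A$ and $c_1,\dots,c_k\in\mathbb{Q}_+^A$.

Goyal, Genc-Kaya and Ravi [9] give an FPTAS for minimizing the product of two non-negative linear functions over 0-1 sets with a known convex hull. They close by asking for bi-criteria approximations for the same sets. The model results are the $(1,1+\epsilon)$-approximations for spanning trees [21] and paths [14], which lose nothing in cost and exceed a budget by a factor $1+\epsilon$. We prove a guarantee of this kind for flows, and hence for the assignment problem, with any fixed number of two-sided constraints.

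The two usual methods fall short of it. With one side constraint, the LP optimum lies on an edge of the flow polytope. This suffices for the product, but the ends of the edge may differ by one long cycle, with one end too expensive and the other far over budget. The algebraic method [18, 20] handles any fixed number of linear functions, but it must round all of them, including $w$.

### 1.1 Our Contributions

Our main result approximates every flow at once.

**Theorem 1.1** *Let $w\in\mathbb{Q}^A$, $c_1,\dots,c_k\in\mathbb{Q}^A_+$ and $0<\epsilon\le 1/2$. There is a randomized algorithm that outputs a list of flows with the following property, with probability at least $1-2^{-n}$. For every flow $x^*$, the list contains a flow $x$ with*

$$w(x)\le w(x^*)\quad\text{and}\quad (1-\epsilon)\,c_i(x^*)\le c_i(x)\le(1+\epsilon)\,c_i(x^*)\quad\text{for all } i.$$

*The running time is $n^{(k/\epsilon)^{O(1)}}$ times a polynomial in the input length.*

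**Corollary 1.2** *For fixed $k$ and $\epsilon$, given a feasible instance of Π, one can find in randomized polynomial time a flow $x$ with $w(x)\le\mathsf{OPT}$ and $(1-\epsilon)L_i\le c_i(x)\le(1+\epsilon)U_i$ for all $i$.*

Since nothing is lost in $w$, it can also serve as a hard budget.

**Corollary 1.3** *Let $k$ be fixed and let $F$ be a polynomial of fixed degree in $k$ variables with non-negative coefficients. Minimizing and maximizing $F(c_1(x),\dots,c_k(x))$ over the flows with $w(x)\le W$ both admit a randomized PTAS that does not violate the budget $W$.*

The proof has a structural consequence. Given $c\in\mathbb{Q}^A_+$, call a flow $x$ a *$\tau$-local minimum* if $w(x')>w(x)$ for every other flow $x'$ with $\sum_a c(a)|x_a-x'_a|\le\tau$.

**Theorem 1.4** *For every $w$, every $c\ge0$ and every $0<\tau\le1$, there are at most $n^{O(1/\tau^4)}$ $\tau$-local minima $x$ with $c(x)\le1$.*

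The algorithm descends through the scales of $w$. At each scale it compares the unknown flow $x^*$ with a Lagrangian optimum $y$, and one of three things happens.

- A short cycle improves $x^*$ noticeably. The improvement pays for rounding $w$, and the algebraic method finishes.
- One of polynomially many computable cuts divides $x^*$ into two substantial parts, and $x^*$ and $y$ disagree on a constant number of its arcs. We guess these arcs and recurse.
- Short residual distances for $x^*$ and $y$ are comparable. We use the known distances for $y$ to cut away the long cycles that prevent a move to the next scale, or to break up the instance.

The third case can occur polynomially many times, so we cannot afford a guess each time. We cut at random instead, and charge the risk to the part of $x^*$ that is cut away.

### 1.2 Related Work

**Optimal cost with budgets.** Ravi and Goemans [21] treat spanning trees with one budget, and Hassin [14] treats paths. Grandoni, Ravi, Singh and Zenklusen [10] obtain optimal cost for matroid bases with a fixed number of budgets. The general method of Marathe et al. [17] loses constant factors.

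**Budgeted matchings.** Approximation schemes are known for maximum weight matching with one budget [2] and with several [3, 10]. They discard edges, so they do not return perfect matchings; this limitation of [2] is noted in [11]. For perfect matchings, Papadimitriou and Yannakakis [20] give a randomized fully polynomial scheme that loses $1+\epsilon$ in every criterion. Our scheme is slower, but it removes the loss in the cost.

**Exact matching.** A perfect matching with a prescribed number of red edges can be found in randomized polynomial time [18]. A recent preprint [6] announces a deterministic algorithm for bipartite graphs. The algebraic method minimizes a cost over such matchings only in pseudo-polynomial time, and their convex hull has exponential extension complexity [15].

**Techniques.** We borrow cost scaling [8], roundtrip distances [5] and balls with exponentially distributed radii [1, 16]. Lemma 2.1 is a variant of the cycle cancelling used for budgeted disjoint paths [13, 19].

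**Outline.** Section 2 gives the algorithm and proves the results above. Section 3 lists applications, and Section 4 lists open questions.

## 2 The Approximation Algorithm

Fix a flow $x^*$. We design an algorithm that finds a suitable $x$ with probability $n^{-(k/\epsilon)^{O(1)}}$, and then repeat it. To *guess* an object is to choose it uniformly at random from the stated range. The analysis follows the correct guesses. A run that meets an infeasible instance or exceeds its time bound is abandoned.

We use the following known result.

**Fact [4, 18].** *A perfect matching of prescribed total weight in a bipartite graph with non-negative integer weights can be found, if one exists, in randomized time polynomial in the size of the graph and the largest weight.*

This extends to flows. Create a left vertex for each arc, and $b(v)+\deg^{in}(v)$ right copies of each vertex $v$. Match an arc to a copy of its tail if it is used and to a copy of its head otherwise. A fixed number of linear equations with polynomially bounded integer coefficients can be merged into one by writing them as digits.

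**Normalization.** Perturb $w$ lexicographically so that distinct 0-1 vectors have distinct costs and strict inequalities are preserved. The algorithm of Frank and Tardos [7] then replaces $w$ by an integer vector with $n^{O(1)}$ bits, preserving the sign of $w(z)$ for all $z\in\{-1,0,1\}^A$. It suffices to achieve $w(x)\le w(x^*)$ for this vector.

Guess which $c_i(x^*)$ are zero, and delete the arcs on which those functions are positive. For every other $i$, guess $B_i$ with $B_i/2<c_i(x^*)\le B_i$ among the numbers $2^jc_i(a)$, where $0\le j\le\lceil\log_2 n\rceil$. Put $\delta=\epsilon/(8k)$ and $N=\lceil 2n/\delta\rceil$. Divide $c_i$ by $2kB_i$ and round its entries down to multiples of $1/N$. Add a function $c_0$ equal to $1/N$ on every arc.

The *mass* of an arc is $c(a)=\sum_{i=0}^kc_i(a)$. Masses are positive multiples of $1/N$, and $c(x^*)\le1$. Before rounding, each non-zero $c_i(x^*)$ exceeds $1/(4k)$, and rounding changes any value by at most $\delta/2$. It therefore suffices to achieve $|c_i(x)-c_i(x^*)|\le\delta$ for all $i$. Set

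$$\eta=\frac{\delta}{8(k+1)},\qquad \theta=\frac{\delta\eta}{4},\qquad \gamma=\frac{\theta}{10^7},\qquad s=\frac{400}{\gamma},\qquad \zeta=\frac{\gamma}{4s}.$$

The lemmas below hold for any rational $0<\theta\le\eta\le1$, with $\gamma,s,\zeta$ defined in this way. Guess the at most $1/\zeta$ arcs of mass above $\zeta$ that $x^*$ uses. Fix and remove all arcs of mass above $\zeta$, adjusting $b$.

**Pieces.** The *load* of an arc is $c^*(a)=c(a)x^*_a$. The load of a vertex set is the total load of the arcs inside it. Loads are unknown to the algorithm.

We maintain a partition of $V$ into *pieces* such that $x^*$ is known on all arcs between different pieces. Each piece, with adjusted demands, is then an independent flow instance. A piece is *light* if its load is at most $\eta$, and *heavy* otherwise.

The residual graph $D(x)$ of a flow $x$ contains each arc $a$ forward if $x_a=0$ and backward if $x_a=1$. For the resulting arc $e$, put $\sigma(e)=1$ or $\sigma(e)=-1$ respectively. Its cost is $w(e)=\sigma(e)w(a)$. Its mass and load are those of $a$.

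**Light pieces.** These can be handled without scaling.

**Lemma 2.1** *Suppose a piece has a flow of mass at most $\eta$. For any rational cost $u$, one can find in polynomial time a flow $x$ with $c(x)\le4\eta$ and $u(x)\le\min\{u(x'):c(x')\le\eta\}$.*

**Proof:** Scale $u$ to be integral, and let $x^\circ$ attain the minimum. We give a procedure that, for any integer $M\ge u(x^\circ)$, finds a flow of cost at most $M$ and mass at most $4\eta$. Binary search on $M$ then proves the lemma.

Start with a flow $x$ of minimum mass. While $u(x)>M$, we maintain $c(x)<3\eta$. Put $\lambda=(u(x)-M)/(3\eta-c(x))$. For the linear objective $u+\lambda c$, the flow $x^\circ$ is better than $x$ by at least $2\lambda\eta$. Their difference consists of at most $n$ cycles of $D(x)$, each with forward mass at most $\eta$.

By dynamic programming over multiples of $1/N$, find the best closed walk with at most $n$ arcs and forward mass at most $\eta$. It contains a cycle that improves the objective by at least $2\lambda\eta/n^2$. Augmenting along this cycle gives a flow $x'$ with $c(x')<4\eta$ and

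$$u(x')-M\le\lambda\left(3\eta-c(x')-2\eta/n^2\right).$$

If $u(x')>M$, then $c(x')<3\eta$ and the next value of $\lambda$ is at most $(1-\frac{2}{3n^2})\lambda$. Since $\lambda\ge1/(3\eta)$ throughout, the number of steps is polynomial. ■

**Lemma 2.2** *Consider any collection of light pieces, and restrict $x^*$ to the arcs inside them. Given $t=(c_0(x^*),\dots,c_k(x^*))$, one can find in polynomial time a flow $x$ on these pieces with $w(x)\le w(x^*)$ and $|c_i(x)-t_i|\le4(k+1)\eta$ for all $i$.*

**Proof:** Let $\mathcal X$ be the set of flows with mass at most $4\eta$ on each piece. For an integer $M$, apply the ellipsoid method [12] to the following system in $\lambda\in\mathbb{R}^{k+1}$:

$$w(x)+\sum_i\lambda_i\,(c_i(x)-t_i)\ge M+\tfrac12\qquad\forall x\in\mathcal X.$$

To separate, apply Lemma 2.1 to each piece with $u=w+\sum_i\lambda_ic_i$. The resulting $x$ has left side at most $w(x^*)$. So if $M\ge w(x^*)$, separation always succeeds, and we obtain an infeasible subsystem of polynomial size. Binary search finds such a subsystem for some $M\le w(x^*)$. By Farkas' lemma, a convex combination of its flows has $c_i$-values $t_i$ and cost below $M+\frac12$.

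Now solve the LP that chooses, separately for each piece, a convex combination of the restrictions of these flows, and minimizes $w$ subject to the $k+1$ equations. In a basic optimal solution, at most $k+1$ pieces use more than one flow. On each of them take the cheapest flow used. The total cost is an integer below $M+\frac12$, and each such piece changes each $c_i$ by at most $4\eta$. ■

**A single scale.** Lemmas 2.3 to 2.7 concern one piece and one number $\mu>0$. We assume that $x^*$ is *$\mu$-stable* on the piece, meaning that $w(C)+\mu c(C)\ge0$ for every cycle $C$ of $D(x^*)$.

Compute a flow $y$ minimizing $w(y)+2\mu c(y)$. For a function $\phi$ on the vertices and an arc $e=(u,v)$, write $\Delta\phi(e)=\phi(v)-\phi(u)$. Optimality of $y$ and stability of $x^*$ give potentials $p$ and $p^*$ with

$$\begin{aligned} r(e)&=w(e)/\mu+2\sigma(e)c(e)-\Delta p(e)\ge0 &&\text{on } D(y),\\ r^*(e)&=w(e)/\mu+c(e)-\Delta p^*(e)\ge0 &&\text{on } D(x^*).\end{aligned}$$

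Define lengths $\ell=r+c$ on $D(y)$ and $\ell^*=r^*+c$ on $D(x^*)$, with distances $d$ and $d^*$. The roundtrip distance is $\rho(u,v)=d(u,v)+d(v,u)$, and $\rho^*$ is defined likewise. The algorithm can compute $y$, $p$, $\ell$ and $\rho$. A closed walk $Q$ in $D(x^*)$ satisfies

$$c(Q)\le\ell^*(Q)=w(Q)/\mu+2c(Q).\tag{1}$$

Let $Z$ be the set of arcs of $D(y)$ on which $x^*$ and $y$ differ, and fix a partition of $Z$ into directed cycles. The graph $D(x^*)$ arises from $D(y)$ by replacing each $e\in Z$ with its reverse $\bar e$.

Put $h=p^*-p$. For $e\notin Z$ we have $r^*(e)-r(e)=(1-2\sigma(e))c(e)-\Delta h(e)$. For $e\in Z$ we have $r(e)+r^*(\bar e)=(1+2\sigma(e))c(e)+\Delta h(e)$, and $\sigma(e)=1$ exactly when $x^*$ uses the arc. Hence

$$\ell^*(e)+\Delta h(e)\le4\ell(e),\qquad \ell(e)-\Delta h(e)\le4\ell^*(e)\qquad(e\notin Z),\tag{2}$$

$$\max\{\ell(e),\ell^*(\bar e)\}\le4c^*(e)+\Delta h(e)\qquad(e\in Z).\tag{3}$$

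Summing (3) around a cycle $Y$ of $Z$ gives

$$\ell(Y)\le4c^*(Y),\qquad\text{and so}\qquad\ell(Z)\le4.\tag{4}$$

Call $x^*$ *improvable* if $D(x^*)$ has a cycle of mass at most $\theta$ and cost at most $-\mu/(16N)$.

**Lemma 2.3** *If $x^*$ is improvable, then with probability $(nN)^{-O(k)}$ one can find a flow $x$ on the piece with $w(x)\le w(x^*)$ and $|c_i(x)-c_i(x^*)|\le\theta$ for all $i$.*

**Proof:** For a flow $x$, let $r[x]$ be the sum of $r$ over the arcs on which $x$ and $y$ differ. Then

$$r[x]=(w(x)-w(y))/\mu+2(c(x)-c(y)).$$

Let $x'$ be $x^*$ augmented along the improving cycle. By (4), $r[x']\le4+2\theta\le6$. Fix every arc with $r(e)>6$ to its value in $y$, and round the other values of $r$ down to multiples of $1/(16nN)$.

Guess the values $c_i(x')$ and the value of $r[x']$ under the rounded $r$. Use the Fact to find a flow $x$ with the same values. Then $r[x]\le r[x']+1/(16N)$ and $c(x)=c(x')$. Therefore $w(x)\le w(x')+\mu/(16N)\le w(x^*)$. ■

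We next describe the cuts along which the algorithm may divide a piece. Let $\mathcal H$ be the set of functions $\phi$ with

$$\sum_{e\in D(y)}\max\{0,\ \Delta\phi(e)-4\ell(e)\}\le4.$$

We can search over $\mathcal H$ by linear programming. The *candidates* are the following vertex sets.

- All balls $\{v:\rho(a,v)\le t\}$.
- For each pair $X_0,X_1$ of sets of at most $2/\zeta+1$ vertices, the level sets $\{v:\phi(v)\le t\}$ of one computed $\phi\in\mathcal H$ with $\phi\le0$ on $X_0$ and $\phi\ge\gamma$ on $X_1$, if there is such a function.

There are $n^{O(1/\zeta)}$ candidates. A candidate is *good* if at most $s$ arcs of $Z$ cross it and both it and its complement have load at least $\gamma$. After guessing a good candidate and those arcs, we know $x^*$ on the whole cut, since it agrees with $y$ on the other crossing arcs.

The *variation* of $\phi$ on a set of arcs is the sum of $|\Delta\phi|$ over the set. Increases and decreases cancel around cycles. So by (4), every $\phi\in\mathcal H$ has variation at most $2(16+4)=40$ on $Z$.

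**Lemma 2.4** *Suppose no candidate is good. Let $\Gamma$ be a connected set of arcs such that every function in $\mathcal H$ has variation at most $400$ on $\Gamma\cup Z$. Then for every $\phi\in\mathcal H$, some interval of length $3\gamma$ contains the $\phi$-values of both ends of all arcs of $\Gamma$, except for arcs of total load at most $5\gamma$.*

**Proof:** For a number $t$, call an arc of $\Gamma$ *low* if both ends have $\phi\le t$, and *high* if both ends have $\phi\ge t+\gamma$. We claim that the low arcs and the high arcs cannot both have load at least $2\gamma$.

Suppose they do. Ignoring directions, take a closed walk that traverses each arc of $\Gamma$ twice. Cut it into at most $2/\zeta+1$ segments, each of load at most $2\zeta$. From each segment containing a low arc, put one end of such an arc into $X_0$. Form $X_1$ from the high arcs in the same way.

The function $\phi-t$ is feasible for this pair, so the algorithm computes some feasible $\phi'$. By averaging over the levels in $[0,\gamma)$, some level set $S$ of $\phi'$ contains $X_0$, avoids $X_1$, and is crossed by at most $400/\gamma=s$ arcs of $\Gamma\cup Z$. At most $2s$ segments cross $S$, and their total load is at most $4s\zeta=\gamma$. Every other segment with a low arc lies inside $S$, and every other segment with a high arc lies outside. Thus $S$ is good, a contradiction.

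If $\Gamma$ has load below $2\gamma$, the lemma is trivial. Otherwise take the least $t$ for which the low arcs have load at least $2\gamma$. The arcs with both ends strictly below $t$ have load less than $2\gamma$, and so do the high arcs. At most $s$ arcs have $|\Delta\phi|>\gamma$, and their load is at most $\gamma$. All remaining arcs have both ends in $[t-\gamma,t+2\gamma]$. ■

The next lemma lets the known metric $\rho$ stand in for the unknown metric $\rho^*$.

**Lemma 2.5** *Suppose no candidate is good.*

1. *If $\rho(u,v)\le1$, then $\rho^*(u,v)\le4\rho(u,v)+100\gamma$.*
2. *If $\rho^*(u,v)\le1$, then $\rho(u,v)\le4\rho^*(u,v)+100\gamma$.*
3. *If $u$ and $v$ lie on one cycle of $Z$, then $\rho(u,v)\le100\gamma$.*

**Proof:** The two residual graphs differ by reversing cycles, so they have the same reachability relation. Let $f=d(u,\cdot)$ and $g=d^*(u,\cdot)$, with infinite values replaced by one sufficiently large number. Then $\Delta f\le\ell$ on $D(y)$, so $f\in\mathcal H$. Also $\Delta g\le\ell^*$ on $D(x^*)$. By (2) and (3),

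$$\begin{aligned}\Delta(g+h)&\le4\ell\ \text{ off } Z,&\qquad \Delta(g+h)&\ge-4c^*\ \text{ on } Z,\\ \Delta(f-h)&\le4\ell^*\ \text{ off } Z,&\qquad \Delta(f-h)&\le4c^*\ \text{ on } Z.\end{aligned}\tag{5}$$

The total increase of $g+h$ on $Z$ equals its total decrease there, which is at most $4$. Hence $g+h\in\mathcal H$. The same argument with $0$ in place of $g$ shows that $h$ has total increase at most $4$ on $Z$ and that $h\in\mathcal H$.

*Part 1.* Let $Q$ be the closed walk formed by shortest $u$-$v$ and $v$-$u$ paths in $D(y)$. Let $\Gamma$ consist of $Q$ and the cycles of $Z$ that meet it. No arc occurs more than twice in $Q$, so a function in $\mathcal H$ has variation at most $2(4+8)$ on $Q$. Thus Lemma 2.4 applies to $\Gamma$.

Put $\psi=g+h$. Every level $t$ with $\psi(u)<t<\psi(v)$ is crossed upward by an arc of the $u$-$v$ path. By (5), the arcs outside $Z$ account for levels of measure at most $4d(u,v)$.

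If an arc of $Z$ on the path crosses a level, then its cycle also crosses that level downward, on an arc $e\in\Gamma$ with $|\Delta\psi(e)|\le4c^*(e)$. Either the level lies in the interval of Lemma 2.4, or $e$ is one of the exceptional arcs. These levels therefore have measure at most $3\gamma+4\cdot5\gamma$. We obtain

$$d^*(u,v)+h(v)-h(u)\le4d(u,v)+23\gamma.$$

Add the inequality with $u$ and $v$ exchanged. The terms in $h$ cancel, and Part 1 follows.

*Parts 2 and 3.* Let $Q$ consist of a $u$-$v$ path and a $v$-$u$ path in $D(x^*)$. Let $Q_0$ be the arcs of $Q$ that are not reverses of arcs of $Z$, counted with multiplicity. Both parts follow if we show that $\ell^*(Q_0)\le1$ implies $\rho(u,v)\le4\ell^*(Q_0)+100\gamma$.

Since $Q$ is closed, the sum of $\Delta h$ over $Q_0$ is at most twice the total increase of $h$ on $Z$, hence at most $8$. By (2), $\ell(Q_0)\le12$. A function in $\mathcal H$ thus has total increase at most $48+8+80=136$ along $Q$, and variation at most $272+40$ on $Q\cup Z$. So Lemma 2.4 applies to $\Gamma$, defined as before.

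Apply it to $f$ and to $h$. For $\psi=f-h$, this gives an interval of length $6\gamma$ with exceptional load at most $10\gamma$. Repeat the argument of Part 1 with the second line of (5), now using the arc on which a cycle of $Z$ crosses a level upward. If $Q_1$ is the part of $Q_0$ on the $u$-$v$ path, we get

$$d(u,v)-h(v)+h(u)\le4\ell^*(Q_1)+46\gamma.$$

Adding the symmetric inequality completes the proof. ■

For a vertex $a$, say that a cycle of $Z$ *blocks* the radius $t$ if it has vertices both inside and outside the ball $\{v:\rho(a,v)\le t\}$. If $t$ is not blocked, then $x^*$ and $y$ agree on the boundary of this ball.

**Lemma 2.6** *Suppose no candidate is good. For every vertex $a$, the blocked radii have measure at most $500\gamma$.*

**Proof:** Only cycles in the strong component of $a$ block any radius. By the triangle inequality, (4) and Lemma 2.5(3), the radii blocked by a cycle $Y$ form an interval of length at most $\min\{4c^*(Y),100\gamma\}$.

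Suppose the lemma fails, and choose $t$ with blocked measure at least $250\gamma$ on each side. The cycles that block a radius below $t-100\gamma$ lie inside the ball of radius $t$, and they have load at least $150\gamma/4$. The cycles that block a radius above $t+101\gamma$ lie outside the ball of radius $t+\gamma$, and they have load at least $149\gamma/4$.

By (4), each of $d(a,\cdot)$ and $d(\cdot,a)$ has variation at most $8$ on the arcs of $Z$ in the strong component. So some ball with radius in $[t,t+\gamma]$ is crossed by at most $16/\gamma$ arcs of $Z$. This ball is a good candidate, a contradiction. ■

Put $R=50300\gamma$.

**Lemma 2.7** *Suppose no candidate is good and $x^*$ is not improvable. Then $x^*$ is $(\mu/2)$-stable on every subset of a ball $\{v:\rho(a,v)\le R\}$.*

**Proof:** By Lemma 2.5(1), each vertex $v$ of the ball has $\rho^*(a,v)\le4R+100\gamma\le\theta/16$. Suppose a cycle $C$ of $D(x^*)$ inside the ball has $w(C)<-\mu c(C)/2$. If $c(C)\le\theta$, then $x^*$ is improvable, because $c(C)\ge1/N$.

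Otherwise cut $C$ into $q$ paths with masses in $[\theta/4,5\theta/8]$. This is possible since $\zeta\le\theta/8$. Close each path into a walk by adding $\ell^*$-shortest paths from $a$ and back to $a$. By (1), the $q$ closed walks have total cost at most

$$w(C)+q\mu\theta/16\le-q\mu\theta/16,$$

and each has mass at most $\theta$. One of them costs at most $-\mu\theta/16$. It splits into at most $\theta N$ cycles, one of which costs at most $-\mu/(16N)$. Again $x^*$ is improvable, a contradiction. ■

**Heavy pieces.** Let $\mu_0=N\sum_a|w(a)|$ and $\mu_j=\mu_0/2^j$. Every flow is $\mu_0$-stable. Let $T$ be the first index with $n\mu_T<1$, so that $T=n^{O(1)}+O(\log N)$. Since $w$ is integral, a $\mu_T$-stable flow is the unique minimum cost flow.

Put $L=T+n$ and $\beta=\ln(2L)/(500\gamma)$. To *draw* $t$ is to sample it from the density $\beta e^{-\beta t}$ on $[0,\infty)$. Each draw selects one of at most $n+1$ sets, so polynomially many random bits simulate it with negligible error.

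---

**Procedure $\mathcal B$ for a heavy piece $P$**

Guess a vertex $a$, an index $J\le T$ and one of the four endings below. Initialize the *core* to $P$.

1. For $j=0,\dots,J-1$: compute $y$ and $\rho$ for the core at scale $\mu_j$, and draw $t$. Remove from the core all $v$ with $\rho(a,v)>R-t$. Fix the arcs between removed and remaining vertices to their values in $y$.
2. Make all removed vertices one piece. Compute $y$ and $\rho$ for the core at scale $\mu_J$, and carry out the chosen ending.
   - (a) Solve the core by a minimum cost flow.
   - (b) Solve the core by Lemma 2.3.
   - (c) Guess a good candidate and the arcs of $Z$ crossing it, and divide the core into two pieces.
   - (d) While the core is non-empty, pick a vertex $a'$ in it and draw $t$. Move the core vertices with $\rho(a',v)\le t$ into a new piece, and fix the arcs between it and the remaining core to their values in $y$. Do not recompute $y$ or $\rho$.

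---

**Lemma 2.8** *Let $P$ have load $m>\eta$. With probability $(nN)^{-O(k+1/\gamma^2)}$, Procedure $\mathcal B$ partitions $P$ and fixes all arcs between the new pieces correctly, so that the following hold.*

1. *Every unsolved piece has load at most $m-\gamma$.*
2. *A solved piece has load at least $m-\gamma$. On it, the computed flow $x$ satisfies $w(x)\le w(x^*)$ and $|c_i(x)-c_i(x^*)|\le\theta$ for all $i$. Moreover $x=x^*$ there, unless $D(x^*)$ has a negative cycle of mass at most $\theta$.*

**Proof:** Put $\alpha=4100\gamma$. Let $K_j(v)$ be the set of vertices on closed walks through $v$ that have mass at most $\alpha$ and cost at most $\alpha\mu_j$, in the graph $D(x^*)$ of the whole piece $P$. Then $K_{j+1}(v)\subseteq K_j(v)$. Call $v$ *$j$-central* if $K_j(v)$ has load at least $m-\gamma$. By monotonicity, some vertex $a$ is $j$-central for every $j\le T$ at which a central vertex exists. This is the correct guess for $a$.

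The correct $J$ is the first round $j$ at which one of the following holds for the current core:

- (a) $j=T$;
- (b) $x^*$ is improvable;
- (c) some candidate is good;
- (d) no vertex is $j$-central.

The correct ending is the first of these that applies. Call a draw *safe* if $t\le1000\gamma$ and no cycle of $Z$ still in the core blocks the chosen radius. A safe draw fixes all arcs correctly. Assume for now that all draws are safe.

*Invariant.* At the start of round $j\le J$, the flow $x^*$ is $\mu_j$-stable on the core, and for $j\ge1$ the core contains $K_{j-1}(a)$.

This holds for $j=0$. Let $j<J$. The walks that define $K_j(a)$ stay inside $K_j(a)$, so they are present in the core. By (1), every $v\in K_j(a)$ has $\rho^*(a,v)\le3\alpha$. Lemma 2.5(2) gives

$$\rho(a,v)\le12\alpha+100\gamma=R-1000\gamma.$$

So $K_j(a)$ remains in the core. Lemma 2.7 gives $\mu_{j+1}$-stability, and the invariant follows.

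*Endings.* At round $J$, the core has load at least $m-\gamma$, because either $J=0$ or $a$ is $(J-1)$-central. The removed vertices have load at most $\gamma\le m-\gamma$. Ending (a) returns $x^*$ on the core. Ending (b) is covered by Lemma 2.3. In ending (c), both sides have load at least $\gamma$, hence at most $m-\gamma$.

In ending (d), a vertex $v$ of the piece around $a'$ has $\rho^*(a',v)\le4000\gamma+100\gamma=\alpha$ by Lemma 2.5(1). By (1), the piece lies in $K_J(a')$. Its load is below $m-\gamma$ because $a'$ is not $J$-central.

*Probability.* Consider the run that uses the correct $a$ and stops at the correct round. It makes at most $L$ draws. We claim that if at most $q$ draws remain and the core has load $m'$, then they are all safe with probability at least

$$\left(1-\tfrac1{2L}\right)^q e^{-4\beta m'}.$$

This is clear if no draw remains. Otherwise consider the next draw. Let $E\subseteq[0,1000\gamma]$ be its safe values, and let $z(t)$ be the measure of $[0,t]\setminus E$. By Lemma 2.6, $E$ has measure $|E|\ge500\gamma$.

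If $t\in E$ is drawn, every cycle that makes a smaller value unsafe leaves the core entirely. A cycle $Y$ blocks measure at most $4c^*(Y)$, so the load of the core falls by at least $z(t)/4$. By induction, the probability in question is at least

$$\left(1-\tfrac1{2L}\right)^{q-1}e^{-4\beta m'}\int_E\beta e^{-\beta(t-z(t))}\,dt.$$

Since $t-z(t)$ is the measure of $E\cap[0,t]$, the integral equals $1-e^{-\beta|E|}\ge1-\frac1{2L}$. This proves the claim.

All draws are therefore safe with probability at least $\frac12e^{-4\beta}=L^{-O(1/\gamma)}$. The initial guesses are independent of the draws, and they match this run with probability at least $1/(4n(T+1))$. Endings (b) and (c) succeed with probability $(nN)^{-O(k)}$ and $n^{-O(1/\gamma^2)}$ respectively. ■

The complete algorithm is as follows.

---

**Algorithm $\mathcal A$**

1. Normalize the instance, and start with the single piece $V$.
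2. Repeat at most $1/(\gamma\eta)$ times: guess whether a heavy unsolved piece exists. If so, guess one and apply Procedure $\mathcal B$ to it. Otherwise go to Step 3.
3. Guess the totals $c_0(x^*),\dots,c_k(x^*)$ over the unsolved pieces, and solve these pieces by Lemma 2.2.
4. Return the fixed values together with the flows on all pieces.

---

**Proof of Theorem 1.1:** Consider the sum of the squared loads of the unsolved pieces, which is initially at most $1$. A successful call on a piece of load $m$ replaces the term $m^2$ by at most $m(m-\gamma)$. The sum falls by more than $\gamma\eta$, so at most $1/(\gamma\eta)$ calls are needed. By Lemma 2.8, the whole run succeeds with probability at least some $\pi=n^{-(k/\epsilon)^{O(1)}}$.

In a successful run, the output $x$ is a flow with $w(x)\le w(x^*)$. The pieces solved in Step 2 are disjoint and have load at least $\eta/2$, so there are at most $2/\eta$ of them. Hence

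$$|c_i(x)-c_i(x^*)|\le2\theta/\eta+4(k+1)\eta=\delta.$$

Run $\mathcal A$ independently $\lceil2n/\pi\rceil$ times and list all flows returned. A given $x^*$ is missed with probability at most $e^{-2n}$, and there are at most $2^n$ flows. ■

**Proof of Corollary 1.2:** Return the cheapest listed flow that meets the relaxed constraints. Theorem 1.1, applied to an optimal $x^*$, gives the guarantee. ■

**Proof of Corollary 1.3:** Return the best listed flow with $w(x)\le W$. If $F$ has degree $q$, the listed flow corresponding to an optimum is feasible and has value between $(1-\epsilon)^q\,\mathsf{OPT}$ and $(1+\epsilon)^q\,\mathsf{OPT}$. Rescale $\epsilon$. ■

**Proof of Theorem 1.4:** Normalize $w$ as before. Take $N=2n$, $\theta=\eta=\tau/10$, and the single mass function

$$\hat c(a)=(\lfloor Nc(a)/2\rfloor+1)/N\ \ge\ c(a)/2.$$

Let $x^*$ be a $\tau$-local minimum with $c(x^*)\le1$, so that $\hat c(x^*)\le1$. Fix the arcs of mass above $\zeta$ by guessing, and run Step 2 of $\mathcal A$. Then apply Lemma 2.1 with $u=w$ to each unsolved piece.

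The graph $D(x^*)$ has no negative cycle of mass at most $\theta$. So in a successful run, every piece solved in Step 2 receives $x^*$. On a light piece, Lemma 2.1 returns a flow that costs no more than $x^*$ and differs from it in $\hat c$-mass at most $5\eta$, hence in $c$-mass at most $\tau$. By local minimality, this flow is $x^*$ as well.

Thus a single algorithm outputs each such $x^*$ with probability $n^{-O(1/(\gamma^3\eta))}=n^{-O(1/\tau^4)}$. These events are disjoint, which gives the bound. ■

## 3 Applications to 0-1 Problems

Throughout this section, $k$ and $\epsilon$ are fixed and the algorithms are randomized.

### 3.1 Problems Whose Solutions Are Flows

**Constrained assignment.** Direct the edges of a bipartite graph from left to right, with $b=1$ on the left and $b=-1$ on the right. The flows are the perfect matchings. Corollary 1.2 gives a perfect matching of cost at most the optimum that meets $k$ non-negative upper and lower bounds within $1\pm\epsilon$.

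**Minimum cost exact matching.** Suppose the edges of a bipartite graph have $k$ colors, and some perfect matching has exactly $t_i$ edges of color $i$ for all $i$. We find a perfect matching with $(1\pm\epsilon)t_i$ edges of each color that costs no more than the cheapest exact one. The costs may be exponentially large.

**Budgeted product assignment.** By Corollary 1.3, the product $c_1(M)\cdot c_2(M)$ can be minimized or maximized within $1\pm\epsilon$ over the bipartite perfect matchings $M$ with $w(M)\le W$.

**Integer flows.** Replacing an arc by parallel copies extends all the results to integer flows with capacities written in unary. This includes transportation problems with unary supplies.

### 3.2 Problems Whose Solutions Are Contained in Flows

**Constrained disjoint paths.** Suppose we want $q$ arc-disjoint directed paths between two given vertices, where $q$ is part of the input. Let $w\ge0$ and let all side constraints be upper bounds. A flow of value $q$ contains $q$ such paths, and deleting its other arcs increases none of the functions. We obtain paths of total cost at most the optimum that exceed each of the $k$ total budgets by a factor of at most $1+\epsilon$.

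## 4 Future Work

Unless NP = RP, one cannot take $\epsilon=0$, even for $k=1$. A chain of pairs of parallel arcs with $(w,c_1)$-values $(a_j,0)$ and $(0,a_j)$ encodes Partition. We do not know whether the running time can be made polynomial in $1/\epsilon$. This would solve minimum cost exact bipartite matching with binary costs in randomized polynomial time.

Our result addresses the question of [9] for flow polytopes only. The proof uses vertex potentials, and it uses the fact that fixing the arcs of a cut makes its two sides independent. It would be interesting to obtain the same guarantee, with no loss in cost and two-sided constraints, for non-bipartite perfect matchings and for submodular flows.
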